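# Limits of Univariate Skewness Corrections for Structural Equation Models: Gaussian Copulas and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast approximations to the posterior of a structural equation model (SEM) start from a Gaussian and repair it one direction at a time. Jamil and Rue (2026) fit a skew-normal marginal to each parameter and join the fits with a Gaussian copula. We determine how far univariate repairs can improve the joint approximation. First, we consider an unrestricted $p\times p$ covariance matrix, parameterised by log variances and Fisher-transformed correlations, with a conjugate prior and identity sample covariance. If $p^3/n\to c$, the total variation distance to the nearest Gaussian copula law, over all marginals and correlation matrices, tends to $2\Phi(\sqrt{c/6})-1$. A plain Gaussian already attains this limit. Second, we multiply a Gaussian by $K$ positive continuous functions of freely chosen linear combinations. For a fixed regular model and fixed sample moments, the Kullback–Leibler error can be made $o(1/n)$ exactly when $K$ reaches the border Waring rank of the third derivative of the log-likelihood. Over SEMs with at most $N$ variables in the standard parameterisation, the worst case of this threshold equals the border rank of $N\times N$ matrix multiplication, up to absolute constants. Thus $N^{2+o(1)}$ corrections always suffice if and only if the exponent of matrix multiplication is two. A lower bound of the same order holds in every smooth parameterisation once slightly misspecified data are allowed.

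## 1 Introduction

Consider $n$ independent observations on $p$ variables from a recursive normal-theory SEM with $q$ latent variables. With the latent variables integrated out, each observation is Gaussian with moments

$$
\mu=\nu+\Lambda(I-B)^{-1}\alpha,\qquad
\Sigma=\Lambda(I-B)^{-1}\Psi(I-B)^{-\top}\Lambda^\top+\Theta .
$$

In the *standard parameterisation*, the vector $\vartheta\in\mathbb R^m$ lists intercepts, loadings, regression coefficients, log variances and Fisher-transformed correlations. Any of these may be fixed or set equal to one another. Given the sample mean $\bar y$ and sample covariance $S$, the posterior is

$$
\pi_n(\vartheta)\propto e^{-nf(\vartheta)}\pi(\vartheta),\qquad
f=\tfrac12\log|\Sigma|+\tfrac12\operatorname{tr}\big[\Sigma^{-1}\{S+(\bar y-\mu)(\bar y-\mu)^\top\}\big], \tag{1}
$$

where $f=\infty$ at inadmissible values.

Jamil and Rue (2026) approximate (1) by combining a Laplace Gaussian with $m$ univariate skew-normal fits. A Gaussian copula then supplies the joint draws used for factor scores and fit indices. They mention several refinements: a second-order volume correction, richer marginal families, a calibrated copula correlation matrix and a variationally optimised covariance. Under each of these, the joint approximation still has a Gaussian copula.

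This raises two questions. How well can a Gaussian copula perform when all its ingredients are chosen optimally? And if univariate fits may be placed along any directions, how many are needed to improve on the Gaussian rate?

We answer the first question exactly for a saturated covariance model with a conjugate prior and $S=I$. The best Gaussian copula has the same limiting total variation error as a Gaussian, and this error tends to one when $p^3/n\to\infty$ (Theorem 3.2).

The second question turns out to be equivalent to a question in algebraic complexity. We attach the univariate fits to the Gaussian as multiplicative factors and find the optimal leading error for every regular posterior (Theorem 3.3). In the worst case over regular SEMs, the number of factors needed to remove this error is the border rank of matrix multiplication, up to constants (Theorem 3.4).

All results concern the joint posterior, and they are compatible with the marginal accuracy that Jamil and Rue report. Theorem 3.2 lets $p$ grow with $n$. The results on multiplicative corrections fix the model and the sample moments and let $n\to\infty$.

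Section 2 collects definitions and known facts. Section 3 states the main results, and Section 4 computes explicit constants for the saturated model. Sections 5 and 6 contain the discussion and conclusion. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Regular Posteriors and Their Approximations

With $f$ held fixed as $n$ grows, we call (1) *regular* if the following hold at some point $\vartheta^*$.

- **(R1)** The function $f$ is smooth near $\vartheta^*$, with Hessian $H\succ0$ at that point, and $\inf_{\|\vartheta-\vartheta^*\|\ge r}f>f(\vartheta^*)$ for every $r>0$.
- **(R2)** The prior is a probability density that is positive and smooth near $\vartheta^*$.
- **(R3)** The prior is bounded and has finite second moments.

The priors of Jamil and Rue satisfy (R2) and (R3). In the whitened coordinate $x=\sqrt n\,H^{1/2}(\vartheta-\vartheta^*)$, posterior skewness is carried by the cubic form

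$$
T(x)=\frac{d^3}{dt^3}f(\vartheta^*+tH^{-1/2}x)\Big|_{t=0}=\sum_{a,b,c}T_{abc}x_ax_bx_c .
$$

We identify a cubic form with its symmetric array and write $\|T\|^2=\sum T_{abc}^2$.

We study two classes of approximation. A *Gaussian copula law* is a law with a Lebesgue density and marginal distribution functions $F_j$ under which $(\Phi^{-1}F_j(\vartheta_j))_j$ is $\mathrm N(0,R)$ for some correlation matrix $R\succ0$. Let $\mathcal G$ be the class of all such laws.

A *Gaussian with $K$ univariate corrections* is a probability density

$$
g(x)=\exp\Big\{g_2(x)+\sum_{k=1}^K h_k(a_k^\top x)\Big\}, \tag{2}
$$

where $g_2$ is a polynomial of degree at most two and the $h_k$ are continuous. All of $g_2$, $h_k$ and $a_k$ may depend on $n$ and on the data. We write

$$
e_n(K)=\inf_g D_{\mathrm{KL}}(\pi_n\,\|\,g).
$$

Skew-normal marginals joined by a copula with $R=I$ have the form (2) with $K=m$. Other Gaussian copula laws generally do not, so we treat the two classes separately.

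### 2.2 Waring Rank and Matrix Multiplication

Let $\mathcal W_K$ be the set of sums of $K$ cubes of real linear forms. The *Waring rank* $\mathsf r(T)$ is the least $K$ with $T\in\mathcal W_K$. The *border Waring rank* $\underline{\mathsf r}(T)$ is the least $K$ with $T$ in the closure of $\mathcal W_K$. Both are subadditive, and neither increases under a linear substitution.

For $k\times k$ matrices, let $\mathsf R(k)$ be the least number of products $\ell_1(A_1)\ell_2(A_2)\ell_3(A_3)$ of real linear forms that sum to $\operatorname{tr}(A_1A_2A_3)$. Allowing limits of such sums defines the border rank $\underline{\mathsf R}(k)$. Both are nondecreasing in $k$. With $\omega$ denoting the exponent of matrix multiplication, which is the same over $\mathbb R$ and $\mathbb C$,

$$
k^2\le k^\omega\le\underline{\mathsf R}(k)\le\mathsf R(k)\le k^{\omega+o(1)},\qquad
\underline{\mathsf R}(jk)\le j^3\,\underline{\mathsf R}(k) \tag{3}
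$$

(Bini, 1980; Bürgisser et al., 1997, Chapter 15). Recent preprints prove $\omega\le9/4$ (OpenAI, 2026; see also B. Li, 2026).

We use two observations of Chiantini et al. (2018). First, regarding $\operatorname{tr}(A_1A_2A_3)$ as a cubic form,

$$
\underline{\mathsf R}(k)\le\underline{\mathsf r}\{\operatorname{tr}(A_1A_2A_3)\}\le4\,\underline{\mathsf R}(k), \tag{4}
$$

and likewise without the underlines. The left inequality follows by polarisation. The right one follows from $24abc=\sum_{s,t=\pm1}st(a+sb+tc)^3$. Second, let $X$ be symmetric with zero diagonal blocks and with $X_{12}=A_1$, $X_{23}=A_2$ and $X_{31}=A_3$. Then

$$
\operatorname{tr}X^3=6\operatorname{tr}(A_1A_2A_3). \tag{5}
$$

## 3 Limits of Posterior Approximation

### 3.1 The Best Gaussian Copula

The obstruction for copulas is a sum over triangles of correlations. Index $z\in\mathbb R^M$, where $M=\binom p2$, by the edges of the complete graph on $p\ge3$ vertices. Let $\gamma$ be the standard Gaussian law on $\mathbb R^M$, and put

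$$
W(z)=\binom p3^{-1/2}\sum_{i<j<k}z_{ij}z_{jk}z_{ik}.
$$

Let $W_b$ be the same statistic after each coordinate is clipped to $[-b,b]$. A Gaussian copula law cannot shift $W_b$ unless it is almost singular with respect to $\gamma$.

**Lemma 3.1 (Triangle Sums Under a Gaussian Copula).** *Let $Q$ be a Gaussian copula law on $\mathbb R^M$ with $\mathrm{TV}(Q,\gamma)\le1-\delta$, where $0<\delta<1$. There is a coupling of $z\sim Q$ and $G\sim\gamma$ such that, for every $b>0$,*

$$
\mathrm E|W_b(z)-W_b(G)|\le C_{\delta,b}\,p^{-1/4}.
$$

The lemma assumes no smoothness of the marginals and no bound on the correlation matrix. The control that the proof needs is derived from the overlap with $\gamma$.

The posterior does shift this statistic. Take $y_s\sim\mathrm N_p(0,\Sigma)$ with $\Sigma$ unrestricted, an inverse-Wishart prior $\mathrm{IW}(p+1,I)$, and data with $n^{-1}\sum_s y_sy_s^\top=I$. Let $\Pi_{n,p}$ be the posterior in the standard parameterisation. Let $\mathcal N_{n,p}$ be the centred Gaussian with independent coordinates, of variance $2/n$ for log variances and $1/n$ for transformed correlations.

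**Theorem 3.2 (Optimal Error of Gaussian Copulas).** *In this model, if $n\to\infty$ and $p^3/n\to c\in[0,\infty]$, then*

$$
\lim\ \inf_{Q\in\mathcal G}\mathrm{TV}(\Pi_{n,p},Q)
=\lim\ \mathrm{TV}(\Pi_{n,p},\mathcal N_{n,p})
=2\Phi\big(\sqrt{c/6}\big)-1 .
$$

Hence no refinement of the marginals or the correlation matrix can bring the limiting error below that of a Gaussian.

Low-dimensional checks do not reveal the failure. Any $k$ parameters involve at most $2k$ variables, and the posterior of that block does not depend on $p$. By the case $c=0$, the Gaussian is asymptotically exact on every margin of dimension $o(n^{1/3})$, even when its joint error tends to one.

### 3.2 Corrections Along Arbitrary Directions

In (2), the corrections may point in any direction and may outnumber the parameters. The resulting nonparametric optimisation has a finite-dimensional limit.

**Theorem 3.3 (Optimal Error of Univariate Corrections).** *For a regular posterior and fixed $K\ge0$,*

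$$
\lim_{n\to\infty}n\,e_n(K)=\frac1{12}\inf_{U\in\mathcal W_K}\|T-U\|^2. \tag{6}
$$

*In particular, $e_n(K)=o(n^{-1})$ if and only if $K\ge\underline{\mathsf r}(T)$. Moreover:*

*(a) The limit is unchanged if each factor $e^{h_k}$ is restricted to the skew-normal form $\Phi(\lambda_k\,\cdot)$.*

*(b) If $K\ge\mathsf r(T)$, then $e_n(K)=O(n^{-2})$.*

*(c) If $(a_1,\dots,a_K)$ is restricted to a fixed nonempty set of tuples, (6) holds with $\mathcal W_K$ replaced by the union of the corresponding spans of $(a_k^\top x)^3$.*

*(d) The lower bound in (6) requires only (R1) and (R2).*

Part (a) supports the use of the skew-normal family, since no richer univariate family does better at this order. The leading error depends only on the number and placement of the corrections.

### 3.3 Equivalence With Matrix Multiplication

Let $K^*(N)$ be the least $K$ such that $e_n(K)=o(n^{-1})$ for every regular SEM posterior in the standard parameterisation with $p+q\le N$.

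**Theorem 3.4 (Number of Corrections for SEMs).** *There is an absolute constant $C$ such that the following hold for $N\ge3$ and regular SEM posteriors in the standard parameterisation.*

*(a) If $p+q\le N$, then $\mathsf r(T)\le C\,\mathsf R(N)$ and $\underline{\mathsf r}(T)\le C\,\underline{\mathsf R}(N)$.*

*(b) The worst case satisfies*

$$
\tfrac1{125}\,\underline{\mathsf R}(N)\le K^*(N)\le C\,\underline{\mathsf R}(N).
$$

*(c) Suppose that $\Psi$ or $\Theta$ is block diagonal, and that one block of size $k\ge3$ is unrestricted and shares no parameter with the rest of the model. Then $\underline{\mathsf r}(T)\ge\underline{\mathsf R}(\lfloor k/3\rfloor)-2k^2$.*

Part (c) covers every regular data set for a confirmatory factor model with $k$ factors and unrestricted factor covariance. It gives a bound of order $k^\omega$ if $\omega>2$, and may be vacuous if $\omega=2$.

Combining Theorems 3.3 and 3.4 with (3) gives the following.

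**Corollary 3.5 (The Exponent of Skewness Correction).** *We have $K^*(N)=N^{\omega+o(1)}$. For every regular SEM posterior in the standard parameterisation with $p+q\le N$, some $N^{\omega+o(1)}$ corrections give Kullback–Leibler error $O(n^{-2})$.*

A saturated model has $m\asymp N^2$ parameters. A generic cubic in $m$ variables needs at least $m^2/6$ cubes, by a dimension count. With $\omega\le9/4$, the saturated SEM needs at most $m^{9/8+o(1)}$. A budget of $m^{1+o(1)}$, close to one fit per parameter, suffices for all its regular data sets if and only if $\omega=2$.

### 3.4 Changes of Parameterisation

A change of coordinates can remove the difficulty in a particular model. For the centred saturated model, write $\Sigma^{-1}=LL^\top$ with $L$ triangular. Then $f=-\sum_i\log L_{ii}+\frac12\operatorname{tr}(SLL^\top)$, and $p$ corrections suffice. The next example shows that no such remedy exists in general.

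Take a cross-lagged panel with four waves of $k$ latent variables each. Set $\Lambda=\Psi=\Theta=I_{4k}$ and fix the means at zero. The only nonzero blocks of $B$ are the free matrices $B_{t+1,t}=A_t$, $t=1,2,3$, so $m=3k^2$. Let $E$ have identity blocks in positions $(1,4)$ and $(4,1)$ and zeros elsewhere. Consider the two data sets with $\bar y=0$ and $S_\pm=2I\pm\tau E$.

**Proposition 3.6 (A Bound for Every Parameterisation).** *Fix $k$, a sufficiently small $\tau>0$, and a prior satisfying (R2) at zero. Reparameterise the model by any smooth diffeomorphism of $\mathbb R^m$ that does not depend on $n$. If $K<\underline{\mathsf R}(k)/2$, then $\liminf n\,e_n(K)>0$ for at least one of the two data sets.*

The two data sets have the same maximum likelihood estimate and the same Hessian. The bound therefore also applies to coordinates chosen after seeing those two quantities.

## 4 Accuracy and Conditioning in the Saturated Model

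We now give bounds that do not involve $\omega$. Take the centred saturated model with $\bar y=0$, $S=I$ and any prior satisfying (R2) and (R3), so that $m=p(p+1)/2$. Let $w_i$ and $x_{ij}$ be the whitened coordinates of the log variances and transformed correlations. Let $X$ be the symmetric matrix with entries $x_{ij}$ and zero diagonal. Appendix F shows that

$$
-T=\sqrt2\sum_iw_i^3+3\sqrt2\sum_{i<j}(w_i+w_j)x_{ij}^2+2\operatorname{tr}X^3. \tag{7}
$$

**Proposition 4.1 (Explicit Bounds).** *In this model, $n\,e_n(0)\to p(2p^2-3p+2)/6$. Moreover:*

*(a) Optimal corrections along all $m$ coordinate axes remove exactly the fraction $1/(2p^2-3p+2)$ of this limit.*

*(b) Error $o(n^{-1})$ requires $K\ge m+\lfloor p^2/4\rfloor$, whatever the directions.*

*(c) Suppose the $a_k$ are unit vectors and the matrix $\{(a_k^\top a_l)^3\}_{k,l}$ has all eigenvalues at least $\kappa>0$. Then the fraction removed is at most $32K/\{\kappa\,p(2p^2-3p+2)\}$.*

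With eleven variables, optimal corrections along all 66 axes remove $1/211$ of the leading error. By (b), one correction per parameter is insufficient for every $p\ge2$. By (c), uniformly well-conditioned directions must number at least of order $p^3$ to remove a fixed share of the error. In this model, the savings in Corollary 3.5 therefore require ill-conditioned directions.

## 5 Discussion

### 5.1 Contrast With Gaussian and Copula Approximations

Wishart matrices cease to be approximately Gaussian at $p^3\asymp n$ (Bubeck et al., 2016; Jiang & Li, 2015). The use of signed triangles to detect this is due to Bubeck et al., and Rácz and Richey (2019) computed the total variation limit in the critical window. Pitt (2026) studies lognormal limits of posterior-to-Laplace density ratios in growing dimension. The second equality in Theorem 3.2 is an inverse-Wishart counterpart of these results.

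Those results compare the target with one specified Gaussian. The new content of Theorem 3.2 is the infimum over all Gaussian copula laws. That class is also used in likelihood-free inference (J. Li et al., 2017) and variational inference (Smith et al., 2020), and the bound applies however the copula is fitted.

One step in Lemma 3.1 bounds overlap with product functions by the largest singular value across a bipartition. This device is familiar from the geometric measure of entanglement (Wei & Goldbart, 2003).

### 5.2 Contrast With Higher-Order Approximations

The cubic term is known to govern the error of the Laplace approximation (Durante et al., 2024; Katsevich, 2023). Faster rates are available when the approximation contains the full cubic, the likelihood itself or higher derivatives (Durante et al., 2024; Katsevich & Katsevich, 2026; Pozza et al., 2026). Theorem 3.3 identifies exactly what can be achieved with a given number of univariate factors.

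The form (2) is that of projection pursuit density estimation (Friedman et al., 1984). The link between entropy and squared skewness appears in Jones and Sibson (1987), and Diaconis and Shahshahani (1984) characterise sums of functions of linear combinations through differential operators. Chiantini et al. (2018) proved that the Waring rank of $\operatorname{tr}X^3$ has exponent $\omega$. We use their algebraic result and prove no new bound on $\omega$. Our contribution is the equivalence with posterior approximation, for arbitrary continuous corrections and over the whole class of regular SEMs.

### 5.3 Limitations and Further Questions

Theorem 3.2 concerns one sequence of data sets in one parameterisation. Its conjugate prior differs from the priors of Jamil and Rue. We have not proved a version for general $S$.

The results on (2) take $n\to\infty$ first, and their remainders are not uniform in model size. They count factors in a density and do not bound the running time of general samplers.

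Proposition 3.6 uses an arbitrarily small but fixed misspecification. We do not know whether a comparable bound holds in every parameterisation when the model fits exactly.

## 6 Conclusion

Accurate marginals leave the joint skewness of an SEM posterior largely uncorrected in the saturated examples studied here, because most of it lies in products of three correlations around a triangle. In the setting of Theorem 3.2, no Gaussian copula improves on a Gaussian in the limit. Univariate factors along suitable directions do remove the leading error of every regular SEM posterior. In the standard parameterisation, the number required in the worst case is the border rank of matrix multiplication, up to constants.

## A Proof of Lemma 3.1 (Triangle Sums Under a Gaussian Copula)

Here and in Appendix B we use two standard inequalities for a standard Gaussian vector $G$ and an $L$-Lipschitz function $h$ (Boucheron et al., 2013). They are the Poincaré inequality $\operatorname{Var}h(G)\le\mathrm E\|\nabla h(G)\|^2$ and the concentration bound $\mathrm Ee^{t(h-\mathrm Eh)}\le e^{t^2L^2/2}$.

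Constants in this appendix depend only on $\delta$ and $b$. The affinity $\operatorname{aff}(P,Q)=\int\sqrt{dP\,dQ}$ satisfies $1-\operatorname{aff}\le\mathrm{TV}\le(1-\operatorname{aff}^2)^{1/2}$. Let $F_e$ and $R$ be the marginals and copula correlation matrix of $Q$.

**Step 1: the correlation matrix.** The coordinatewise maps $\Phi^{-1}F_e$ send $Q$ to $\mathrm N(0,R)$ and $\gamma$ to a product measure on $[-\infty,\infty]^M$. These two laws have affinity at least $\delta$.

Split the coordinates into sets $A$ and $A^c$. The absolutely continuous part of the product measure has a density $g_Ag_{A^c}$, each factor having integral at most one. Writing $\phi_R$ for the density of $\mathrm N(0,R)$, it follows that the integral operator with kernel $\phi_R(x_A,x_{A^c})^{1/2}$ has $L^2$ norm at least $\delta$.

Invertible linear changes within $A$ and within $A^c$ preserve this norm. The norm therefore factorises over pairs of canonical variables, and unpaired variables contribute one. For a pair with correlation $r$, put $s=(1-r^2)^{1/2}$. The kernel is

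$$
(2\pi s)^{-1/2}\exp\{-(x^2+y^2-2rxy)/(4s^2)\}.
$$

Direct integration shows that $e^{-y^2/(4s)}$ is an eigenfunction with eigenvalue $\{2s/(1+s)\}^{1/2}$. The kernel is symmetric and positive and the eigenfunction is positive, so this eigenvalue is the norm, by Schur's test. The canonical correlations $r_i$ thus satisfy

$$
\delta^2\le\prod_i\frac{2s_i}{1+s_i}=\prod_i\Big\{1-\frac{r_i^2}{(1+s_i)^2}\Big\}.
$$

Hence $\sum_ir_i^2\le8\log(1/\delta)$ and $\max_ir_i\le\bar r:=(1-\delta^4/4)^{1/2}$.

Let $R^A$ be $R$ with the entries between $A$ and $A^c$ set to zero. The bound on $\max_i r_i$ gives $(1-\bar r)R^A\preceq R\preceq(1+\bar r)R^A$. For a uniformly random subset $A$, the mean of $R^A$ is $(R+I)/2$. Averaging and rearranging yields

$$
\kappa^{-1}I\preceq R\preceq\kappa I,\qquad\kappa=(1+\bar r)/(1-\bar r).
$$

Consequently $\|R_{A,A^c}\|_F^2\le\kappa^2\sum_ir_i^2\le C$ for every $A$. The average of the left side over $A$ is $\|R-I\|_F^2/4$, so $\|R-I\|_F\le C$.

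**Step 2: the marginals.** Let $Q^\perp$ be the product of the marginals of $Q$. Step 1 and $\operatorname{tr}(R-I)=0$ give $D_{\mathrm{KL}}(Q\|Q^\perp)=-\frac12\log|R|\le C$.

Put $a=\operatorname{aff}(Q^\perp,\gamma)$. There is an event $\mathcal E$ with $Q^\perp(\mathcal E)+\gamma(\mathcal E^c)\le a$, and the hypothesis then gives $Q(\mathcal E)\ge\delta-a$. By the data processing inequality,

$$
Q(\mathcal E)\log\{1/Q^\perp(\mathcal E)\}\le C+\log2 .
$$

So either $a\ge\delta/2$ or $\log(1/a)\le2(C+\log2)/\delta$. In both cases $a\ge1/C$.

Let $a_e$ and $t_e$ be the affinity and total variation distance between the $e$th marginal and $\mathrm N(0,1)$. Since $a=\prod_ea_e$,

$$
\sum_et_e^2\le\sum_e(1-a_e^2)\le-2\log a\le C .
$$

**Step 3: the coupling.** Let $G\sim\gamma$, $G'=R^{1/2}G$ and $z_e=F_e^{-1}\Phi(G'_e)$, so that $z\sim Q$. Let $\psi$ clip to $[-b,b]$, and put $Y_e=\psi(G_e)$ and $D_e=\psi(z_e)-Y_e$.

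The map $\psi\circ\Phi^{-1}$ is Lipschitz, and $|\Phi(z_e)-\Phi(G'_e)|=|\Phi(z_e)-F_e(z_e)|\le t_e$. Therefore $|D_e|\le Ct_e+|G'_e-G_e|$. With $d_e=\|D_e\|_{L^4}$, and using $\|R^{1/2}-I\|_F\le\|R-I\|_F$, we obtain

$$
\sum_ed_e^2\le C. \tag{8}
$$

Regard $Y$ and $D$ as symmetric matrices with zero diagonal, and set $J_e=(Y^2)_{ij}$ for $e=\{i,j\}$. Then

$$
6\binom p3^{1/2}\{W_b(z)-W_b(G)\}=6\sum_eJ_eD_e+3\operatorname{tr}(YD^2)+\operatorname{tr}D^3. \tag{9}
$$

Since $\|Y\|_F\le bp$, and $\mathrm E\|D\|_F^4\le C$ by (8), the last two terms have $L^1$ norm $O(p)$.

**Step 4: the linear term.** Each $J_e=\sum_{k\ne i,j}Y_{ik}Y_{kj}$ is a sum of independent, centred, bounded variables. Thus $\|J_e\|_{L^4}\le C\sqrt p$. For a unit vector $v\in\mathbb R^M$,

$$
\partial_vJ_e=\sum_{k\ne i,j}\{v_{ik}\psi'(G_{ik})Y_{kj}+v_{kj}\psi'(G_{kj})Y_{ik}\}.
$$

These summands are independent, centred and bounded by $b(|v_{ik}|+|v_{kj}|)$. Thus $\|\partial_vJ_e\|_{L^4}\le C$.

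Let $e\ne e'$. Two paths of length two with different pairs of endpoints have different edge sets, so $\mathrm EJ_eJ_{e'}=0$. The product $D_eD_{e'}$ is a function of $G_e,G'_e,G_{e'},G'_{e'}$. It therefore depends only on the projection $\bar G$ of $G$ onto a subspace of dimension at most four. Let $(v_l)$ be an orthonormal basis of that subspace. The Poincaré and Jensen inequalities give

$$
\mathrm E\big[\{\mathrm E(J_eJ_{e'}\mid\bar G)\}^2\big]\le\sum_l\mathrm E\big[\{\partial_{v_l}(J_eJ_{e'})\}^2\big]\le Cp .
$$

Hence $|\mathrm EJ_eJ_{e'}D_eD_{e'}|\le C\sqrt p\,d_ed_{e'}$. Each diagonal term is at most $Cpd_e^2$. By (8) and Cauchy–Schwarz,

$$
\mathrm E\Big(\sum_eJ_eD_e\Big)^2\le Cp+C\sqrt p\Big(\sum_ed_e\Big)^2\le Cp^{5/2}.
$$

The right side of (9) thus has $L^1$ norm $O(p^{5/4})$. Dividing by $6\binom p3^{1/2}$ proves the lemma. ∎

## B Proof of Theorem 3.2 (Optimal Error of Gaussian Copulas)

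The posterior is $\mathrm{IW}(\tilde n,(n+1)I)$ with $\tilde n=n+p+1$. Its leading $k\times k$ block is $\mathrm{IW}(n+k+1,(n+1)I)$. Thus $\Pi_{n,k}$ is a margin of $\Pi_{n,p}$, and likewise for $\mathcal N_{n,k}$. Margins of Gaussian copula laws are Gaussian copula laws, so both distances in the theorem are nondecreasing in $p$. The cases $c=0$ and $c=\infty$ therefore follow from the case $0<c<\infty$, which we now assume.

Let $I+X$ be the correlation matrix of $\Sigma$, and put $V=(I+X)^{-1}$ and $z_{ij}=\sqrt{\tilde n}X_{ij}$. Changing variables in the inverse-Wishart density (Barnard et al., 2000) shows that $X$ has density proportional to

$$
|I+X|^{-(\tilde n+p+1)/2}\prod_iV_{ii}^{-\tilde n/2}.
$$

Given $X$, the variances $\Sigma_{ii}$ are independent and distributed as $(n+1)V_{ii}/\chi^2_{\tilde n}$. Let $P$ be the law of $z$.

**Step 1: the likelihood ratio.** Up to a constant, $\log(dP/d\gamma)$ equals

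$$
\mathcal L=-\frac{\tilde n}2\Big\{\log|I+X|+\sum_i\log V_{ii}\Big\}-\frac{p+1}2\log|I+X|+\frac{\tilde n}4\operatorname{tr}X^2 .
$$

Let $\mathcal K$ be the convex set $\{\|X\|_{\mathrm{op}}\le\rho\}$, where $\rho=C_0\sqrt{p/\tilde n}$. With probability tending to one, a symmetric Gaussian matrix with unit-variance entries has norm $O(\sqrt p)$, and the normalised Wishart matrix $(n+1)\Sigma^{-1}/\tilde n$ is within $O(\sqrt{p/\tilde n})$ of $I$ (Davidson & Szarek, 2001). For large $C_0$, both $\gamma(\mathcal K)$ and $P(\mathcal K)$ therefore tend to one.

On $\mathcal K$, the matrix gradient of the expression in braces is

$$
V-V\operatorname{diag}(V)^{-1}V=X-2X^2+\operatorname{diag}(X^2)+O(\rho^3)
$$

in operator norm. Diagonal terms are irrelevant because $X$ has zero diagonal. A matrix gradient of operator norm $t$ gives a gradient in $z$ of length at most $t\sqrt{2p/\tilde n}$.

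Write $\mathcal L=\frac{\tilde n}3\operatorname{tr}X^3+\mathcal R$. Apart from diagonal terms, $\mathcal R$ has matrix gradient $O(\tilde n\rho^3+p\rho)$. It is therefore Lipschitz in $z$ on $\mathcal K$ with constant $O(p^2/\tilde n)=o(1)$. The cubic term is Lipschitz on $\mathcal K$ with constant $O(p^{3/2}/\sqrt{\tilde n})=O(1)$. It equals $\sigma_nW$, where

$$
\sigma_n^2=\frac4{\tilde n}\binom p3\to\sigma^2:=\frac{2c}3 .
$$

Under $\gamma$, the variable $W$ lies in the third Wiener chaos and has variance one. Four triangles contribute to $\mathrm EW^4$ only if every edge occurs an even number of times. They then either form two identical pairs on disjoint vertices or cover at most five vertices. Hence $\mathrm EW^4\to3$. For unit-variance variables in a fixed chaos, this implies convergence in law to $\mathrm N(0,1)$ (Nualart & Peccati, 2005).

Extend $\mathcal R$ and $\mathcal L$ from $\mathcal K$ to $\mathbb R^M$, each with its Lipschitz constant unchanged. By the Poincaré inequality, $\mathcal R-\mathrm E_\gamma\mathcal R\to0$ in probability. Thus $\mathcal L-\mathrm E_\gamma\mathcal R=\sigma W+o_\gamma(1)$. This sequence is tight and has bounded Lipschitz constants, so Gaussian concentration bounds its exponential in $L^2(\gamma)$.

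It follows that the density of $P(\cdot\mid\mathcal K)$ with respect to $\gamma$ is bounded in $L^2(\gamma)$ and equals $e^{\sigma W-\sigma^2/2}+o_\gamma(1)$. Consequently, for each real $t$ and uniformly over events $\mathcal E$,

$$
\mathrm{TV}(P,\gamma)\to2\Phi(\sigma/2)-1,\qquad
P(W>t)\to\Phi(\sigma-t),\qquad
P(\mathcal E)\le C\gamma(\mathcal E)^{1/2}+o(1). \tag{10}
$$

Note that $\sigma/2=\sqrt{c/6}$.

**Step 2: the lower bound.** Take any sequence in $\mathcal G$, and let $Q$ be the induced law of $z$. This is again a Gaussian copula law, and it suffices to bound $\mathrm{TV}(P,Q)$ from below.

Along a subsequence with $\mathrm{TV}(Q,\gamma)\to1$, the last bound in (10) gives $\mathrm{TV}(P,Q)\to1$. We may therefore assume that $\mathrm{TV}(Q,\gamma)\le1-\delta$ for a fixed $\delta>0$.

Terms from distinct triangles are orthogonal under $\gamma$. Hence $\eta_b:=\|W-W_b\|_{L^2(\gamma)}$ does not depend on $p$, and $\eta_b\to0$ as $b\to\infty$. For $\zeta>0$, (10), Chebyshev's inequality and Lemma 3.1 give

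$$
\begin{aligned}
\liminf P(W_b>\sigma/2)&\ge\Phi(\sigma/2-\zeta)-C\eta_b/\zeta,\\
\limsup Q(W_b>\sigma/2)&\le\Phi(2\zeta-\sigma/2)+\eta_b^2/\zeta^2 ,
\end{aligned}
$$

where $C$ is the constant in (10). Letting $b\to\infty$ and then $\zeta\to0$ gives $\liminf\mathrm{TV}(P,Q)\ge2\Phi(\sigma/2)-1$.

**Step 3: the upper bound.** Given $X$, the log variances are independent and distributed as $t_i-\log(\chi^2_{\tilde n}/\tilde n)$. On $\mathcal K$,

$$
t_i=\log V_{ii}+\log(1-p/\tilde n)=\frac{\sum_{j\ne i}z_{ij}^2-p}{\tilde n}+O(\rho^3).
$$

Removing these shifts costs a conditional Kullback–Leibler divergence of $\frac{\tilde n}2\sum_i(e^{t_i}-1-t_i)$. Under $\gamma$, this is of order $p^2/\tilde n+p^4/\tilde n^2=o(1)$ in probability. By (10), it also tends to zero in probability under $P$.

Three further replacements have vanishing total divergence.

1. Replacing each $-\log(\chi^2_{\tilde n}/\tilde n)$ by $\mathrm N(0,2/\tilde n)$ costs $O(1/\tilde n)$ per coordinate, by Stirling's formula.
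2. For standard normal $G$, the divergence of $\sqrt{\tilde n}\tanh(G/\sqrt{\tilde n})$ from $G$ is at most $2\mathrm E\log\cosh(G/\sqrt{\tilde n})\le1/\tilde n$. The Fisher transformation therefore costs at most $M/\tilde n$.
3. Replacing $\tilde n$ by $n$ in the Gaussian variances costs $O(p^4/n^2)$.

By Pinsker's inequality, $\mathrm{TV}(\Pi_{n,p},\mathcal N_{n,p})=\mathrm{TV}(P,\gamma)+o(1)$. Since $\mathcal N_{n,p}\in\mathcal G$, the theorem follows from (10) and Step 2. ∎

## C Proof of Theorem 3.3 (Optimal Error of Univariate Corrections)

Work in the coordinate $x$. Put $\varepsilon=n^{-1/2}$, let $\phi$ be the standard Gaussian density, and let $\mathcal B_n=\{\|x\|\le\log n\}$.

By (R1), $f-f(\vartheta^*)$ grows quadratically near $\vartheta^*$ and is bounded away from zero elsewhere. With (R2), the posterior mass outside $\mathcal B_n$ is therefore smaller than every power of $1/n$. Taylor expansion on $\mathcal B_n$ gives

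$$
\log\frac{\pi_n}{\phi}=c_n+\varepsilon P(x)+O\{\varepsilon^2(1+\|x\|^4)\},\qquad
P(x)=\beta^\top x-\tfrac16T(x), \tag{11}
$$

where $c_n\to0$ and $\beta$ is the whitened gradient of the log prior. Under (R3), $\pi_n$ is also uniformly bounded, and $\int_{\mathcal B_n^c}\|x\|^2\pi_n$ is smaller than every power of $1/n$.

Define the Hermite array $\mathrm{He}$ by $\nabla^3\phi=-\mathrm{He}\,\phi$. For a symmetric array $\Delta$, with $d_a=\sum_b\Delta_{abb}$,

$$
\langle\Delta,\mathrm{He}(x)\rangle=\Delta(x)-3d^\top x,\qquad
\mathrm E_\phi\langle\Delta,\mathrm{He}\rangle^2=6\|\Delta\|^2. \tag{12}
$$

**Lower bound.** Let $g_n$ have the form (2), and pass to a subsequence on which $nD_{\mathrm{KL}}(\pi_n\|g_n)\to L<\infty$. Put $u_n=\log(g_n/\pi_n)$ and $\varrho(u)=e^u-1-u$. Since $\mathrm E_{\pi_n}e^{u_n}\le1$,

$$
\mathrm E_{\pi_n}\varrho(u_n)\le D_{\mathrm{KL}}(\pi_n\|g_n)=\{L+o(1)\}\varepsilon^2 .
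$$

Let $s(u)=\operatorname{sign}(u)\sqrt{2\varrho(u)}$. Define $w_n=\varepsilon^{-1}s(u_n)\sqrt{\pi_n/\phi}$, with $w_n=0$ where $\pi_n=0$. Along a further subsequence, $w_n$ converges weakly in $L^2(\phi)$ to some $w$ with $\mathrm E_\phi w^2\le2L$.

We have $|u-s(u)|\le C\varrho(u)$ for all real $u$. Indeed, the left side is $O(u^2)$ near zero, and $\varrho$ grows at least linearly at infinity. Also, $\pi_n/\phi\to1$ uniformly on compact sets. Hence $\int\varepsilon^{-1}u_n\chi\to\int w\chi$ for every bounded, compactly supported $\chi$. Derivatives of a test function integrate to zero, so (11) gives, for every $\chi\in C_c^\infty$,

$$
\varepsilon^{-1}\int\log(g_n/\phi)\,\nabla^3\chi\longrightarrow\int(w+P)\,\nabla^3\chi . \tag{13}
$$

The quadratic part of $\log(g_n/\phi)$ contributes nothing to the left side. The symmetric array $\int h_k(a_k^\top x)\nabla^3\chi$ vanishes when contracted with any vector orthogonal to $a_k$, so it is a multiple of $a_k^{\otimes3}$. The left side of (13) thus belongs to $\mathcal W_K$, and the right side belongs to its closure.

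Take $\chi(x)=\phi(x)\chi_0(x/\ell)$, where $\chi_0$ is a smooth cutoff equal to one near zero, and let $\ell\to\infty$. By dominated convergence, the closure of $\mathcal W_K$ contains

$$
U=-\mathrm E_\phi\{(w+P)\mathrm{He}\}=T-\mathrm E_\phi(w\,\mathrm{He}).
$$

By (12) and Cauchy–Schwarz,

$$
\|T-U\|^2=\mathrm E_\phi\{w\langle T-U,\mathrm{He}\rangle\}\le\sqrt{12L}\,\|T-U\| .
$$

Thus $L\ge\|T-U\|^2/12$. Condition (R3) was not used, which proves (d).

**Upper bound.** Fix $U=\sum_k(a_k^\top x)^3$. Put $\Delta=T-U$, with $d$ as in (12), and define

$$
g_n(x)\propto\phi(x)\exp\Big\{\varepsilon(\beta-d/2)^\top x+\sum_kr_n(-a_k^\top x)\Big\}.
$$

We use two choices of $r_n$.

1. Let $r$ be $\log\Phi$ minus its quadratic Taylor polynomial at zero. Then $r'''(0)=\sqrt{2/\pi}\,(4/\pi-1)>0$, and $|r(t)|\le Ct^2$ because $(\log\Phi)''$ is bounded. Set $r_n(t)=r(\lambda t)$ with $\lambda^3r'''(0)=\varepsilon$. Then $r_n(t)=\varepsilon t^3/6+O(\varepsilon^{4/3}t^4)$, and $g_n$ has the form required in (a).
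2. Let $r_n(t)$ be $\varepsilon t^2/6$ multiplied by $t$ clipped to $[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$. For large $n$, no clipping occurs on $\mathcal B_n$.

In both cases $\sup_{t\ne0}|r_n(t)|/t^2\to0$. Hence $C^{-1}e^{-\|x\|^2}\le g_n(x)\le Ce^{-\|x\|^2/4}$ for large $n$. On $\mathcal B_n$, the function $\log(\pi_n/g_n)$ equals a constant plus

$$
v_n=-\frac\varepsilon6\langle\Delta,\mathrm{He}\rangle+O\{\varepsilon^\xi(1+\|x\|^4)\},
$$

with $\xi=4/3$ for the first choice and $\xi=2$ for the second.

The tail bounds on $\pi_n$ and $g_n$ give

$$
D_{\mathrm{KL}}(\pi_n\|g_n)\le\mathrm Ev_n+\log\mathrm Ee^{-v_n}+O(n^{-3}),
$$

where the expectations are under $\pi_n(\cdot\mid\mathcal B_n)$. Since $v_n\to0$ uniformly on $\mathcal B_n$, the first two terms sum to $\{\frac12+o(1)\}\operatorname{Var}v_n$. By (11) and (12), this is $\varepsilon^2\|\Delta\|^2/12+o(\varepsilon^2)$.

Taking the infimum over $U$ proves (6) and (a). If $\Delta=0$, the second choice gives $\operatorname{Var}v_n=O(\varepsilon^4)$, which proves (b). Both halves of the proof preserve the directions $a_k$ up to scale, which proves (c). ∎

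## D Proof of Theorem 3.4 (Number of Corrections for SEMs)

Ranks are unchanged by whitening, so we work with $D^3f(\vartheta^*)$.

**(a)** Write $f=F\circ\mathcal M$, where $\mathcal M(\vartheta)=(\nu,\alpha,\Lambda,B,\Psi,\Theta)$. Let primes denote derivatives at $t=0$ along $\vartheta^*+tv$. Then

$$
f'''=D^3F[\mathcal M',\mathcal M',\mathcal M']+3D^2F[\mathcal M'',\mathcal M']+DF[\mathcal M''']. \tag{14}
$$

Differentiate (1) using $d\log|A|=\operatorname{tr}(A^{-1}dA)$, $dA^{-1}=-A^{-1}(dA)A^{-1}$ and the product rule. The first term in (14) becomes a sum of traces of matrix products, and the number of traces is bounded by an absolute constant. Each product has exactly three factors that are linear in $v$, and its other factors are constant.

After grouping factors and padding with zeros, each trace has the form $\operatorname{tr}(A_1A_2A_3)$ with $N\times N$ matrices linear in $v$. By (4), it has Waring rank at most $4\mathsf R(N)$ and border Waring rank at most $4\underline{\mathsf R}(N)$.

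The other two terms in (14) are sums over the $O(N^2)$ entries of $\mathcal M$. Each entry depends on at most two linear forms in $\vartheta$, the most involved case being a covariance $e^{(u_i+u_j)/2}\tanh\theta_{ij}$. Its contribution is therefore a cubic in at most three linear forms. Cubes span the ten-dimensional space of ternary cubics, so this contribution has Waring rank at most ten. Since $N^2\le\underline{\mathsf R}(N)\le\mathsf R(N)$, part (a) follows.

**(b)** The upper bound follows from (a) and Theorem 3.3. For the lower bound, use the model of Section 4 with $p=N$ and $q=0$. Setting $w=0$ in (7) and applying (5) and (4) gives $\underline{\mathsf r}(T)\ge\underline{\mathsf R}(\lfloor N/3\rfloor)$. Since $N\le5\lfloor N/3\rfloor$, (3) shows that this is at least $\underline{\mathsf R}(N)/125$.

**(c)** Vary only the unrestricted block. Its coordinates give a local diffeomorphism onto the symmetric $k\times k$ matrices. Adding $X$ to the block adds $GXG^\top$ to $\Sigma$, for a fixed matrix $G$, and leaves $\mu$ unchanged. The matrix $G$ has full column rank, since otherwise $H$ would be singular.

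At $\vartheta^*$, write $\Sigma^{-1/2}G=O\Gamma$ with $O^\top O=I_k$ and $\Gamma$ invertible. Put $Y=\Gamma X\Gamma^\top$. Up to a constant, $f$ becomes

$$
\tfrac12\log|I+Y|+\tfrac12\operatorname{tr}\{\hat S(I+Y)^{-1}\}
$$

for a fixed symmetric matrix $\hat S$. Stationarity at $Y=0$ forces $\hat S=I$. On this block, the first term of (14) is therefore $-2\operatorname{tr}Y^3$, and the third term vanishes. By (5) and (4), the first term has border Waring rank at least $\underline{\mathsf R}(\lfloor k/3\rfloor)$.

The second differential of a variance is a multiple of one square, and that of a covariance is a linear combination of two squares. The middle term of (14) is thus a sum of at most $k^2$ products $\ell_1^2\ell_2$ of linear forms. Each product is the limit of $\{(\ell_1+t\ell_2)^3-\ell_1^3\}/(3t)$ as $t\to0$, so it has border Waring rank at most two. Subadditivity proves (c). ∎

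## E Proof of Proposition 3.6 (A Bound for Every Parameterisation)

The two objectives are $f_\pm=f_0\pm\tau f_1$, where

$$
f_0=\tfrac12\log|\Sigma|+\operatorname{tr}\Sigma^{-1},\qquad
f_1=\operatorname{tr}\{(\Sigma^{-1})_{41}\},\qquad
\Sigma=I+(I-B)^{-1}(I-B)^{-\top}.
$$

The function $f_0$ is minimised exactly when $\Sigma=2I$. This is equivalent to $(I-B)^\top(I-B)=I$, and taking traces gives $B=0$. The second differential of $f_0$ there is $\frac18\operatorname{tr}\{(B+B^\top)^2\}$, which is positive definite. Also $f_0\to\infty$ as $\|\vartheta\|\to\infty$, because $\Sigma\succeq I$ and $\operatorname{tr}\Sigma\ge\|B\|_F^2$.

Next, $\Sigma^{-1}=I-(2I-J)^{-1}$, where $J=B+B^\top-B^\top B$ is block tridiagonal. The first power of $J$ that can have a nonzero $(4,1)$ block is the third. Expanding the inverse gives

$$
f_1=-\tfrac1{16}\operatorname{tr}(A_3A_2A_1)+O(\|\vartheta\|^4). \tag{15}
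$$

Moreover, $|f_1|\le k$ everywhere. Hence $|f_1|\le C\{f_0-f_0(0)\}$ on all of $\mathbb R^m$. For $\tau<1/(2C)$, both $f_+$ and $f_-$ therefore satisfy (R1) at zero, with the same Hessian. Conditions (R1) and (R2) are preserved by a smooth diffeomorphism.

By (15), $f_+-f_-$ vanishes to second order at the common minimiser. In any smooth coordinates, its third differential is therefore a nonzero multiple of $\operatorname{tr}(A_3A_2A_1)$ composed with an invertible linear map. Subadditivity and (4) give

$$
\underline{\mathsf r}(T_+)+\underline{\mathsf r}(T_-)\ge\underline{\mathsf R}(k).
$$

One of the two ranks exceeds $K$, and Theorem 3.3(d) completes the proof. ∎

## F Proof of Proposition 4.1 (Explicit Bounds)

In terms of the eigenvalues of $\Sigma$, we have $f=\frac12\sum_i(\log\lambda_i+1/\lambda_i)$. The minimum at $\Sigma=I$ is therefore unique and well separated. With log variances $u_i$ and correlation matrix $I+X$,

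$$
\begin{aligned}
f&=\tfrac12\sum_iu_i+\tfrac12\log|I+X|+\tfrac12\sum_ie^{-u_i}\{(I+X)^{-1}\}_{ii}\\
&=\tfrac p2+\tfrac14\sum_iu_i^2+\tfrac14\operatorname{tr}X^2-\tfrac1{12}\sum_iu_i^3-\tfrac12\sum_iu_i(X^2)_{ii}-\tfrac13\operatorname{tr}X^3+O(\|\vartheta\|^4).
\end{aligned}
$$

The Fisher transformation changes only the remainder. Substituting $u_i=\sqrt2w_i$ whitens the quadratic part and gives (7).

Up to permutation, the nonzero entries of $-T$ are $\sqrt2$ at $(i,i,i)$, $\sqrt2$ at $(i,ij,ij)$ and $2$ at $(ij,jk,ik)$. Thus

$$
\|T\|^2=2p+6p(p-1)+24\binom p3=2p(2p^2-3p+2),
$$

and Theorem 3.3 gives the limit of $n\,e_n(0)$.

**(a)** The projection of $T$ onto the span of the coordinate cubes has squared norm $2p$. Apply Theorem 3.3(c).

**(b)** We use the following theorem of Strassen (1983). Let $U_0,U_1,U_2$ be contractions of an $m\times m\times m$ array with three vectors in its first index, and suppose $U_0$ is invertible. Then the border rank of the array is at least

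$$
m+\tfrac12\operatorname{rank}(U_1U_0^{-1}U_2-U_2U_0^{-1}U_1).
$$

For a symmetric array, this also bounds the border Waring rank from below.

Choose $\lfloor p/2\rfloor$ disjoint pairs $\{i,i'\}$ of vertices. Choose $d\in\mathbb R^p$ so that the gaps $d_i-d_{i'}$ are positive and distinct. Contract $-T$ with $(w,x)=(\mathbf 1,0)$, with $(d,0)$, and with the indicator of the chosen pairs, obtaining $U_0$, $U_1$ and $U_2$.

The matrices $U_0$ and $U_1$ are diagonal, and $U_0$ is invertible. The matrix $\mathcal D=U_1U_0^{-1}$ has entries $d_i$ at vertices and $(d_i+d_j)/2$ at edges. The commutator $\mathcal DU_2-U_2\mathcal D$ splits into the following blocks.

- Each chosen pair gives a block on $\{i,i',ii'\}$ of rank two.
- Two chosen pairs with gaps $s$ and $t$ give a block on the four edges between them. It equals $sJ\otimes I+tI\otimes J$ with $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Its eigenvalues are $\mathrm i(\pm s\pm t)$, so it has rank four.
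- If $p$ is odd, the two edges from each chosen pair to the remaining vertex give a block of rank two.

The ranks sum to $2\lfloor p^2/4\rfloor$, and Theorem 3.3 gives (b).

**(c)** For a unit vector $(w,x)$, (7) and $\|X\|_F^2=2\|x\|^2$ give

$$
|T(w,x)|\le\sqrt2\|w\|^3+6\|w\|\|x\|^2+4\sqrt2\|x\|^3\le4\sqrt2+4/\sqrt3<8 .
$$

The arrays $a_k^{\otimes3}$ have Gram matrix $\{(a_k^\top a_l)^3\}$ and inner products $T(a_k)$ with $T$. The projection of $T$ onto their span therefore has squared norm at most $64K/\kappa$. Dividing by $\|T\|^2$ and applying Theorem 3.3(c) proves the claim. ∎
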